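# Uniform Consistency of Estimated Probabilistic Context-free Grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic context-free grammars estimated by relative frequency, cross-entropy minimization or expectation maximization are known to be consistent, and even subcritical. We determine how far from criticality they must be. If the training derivations have length at most $n$, the distance is bounded below by a function of $n$ alone, whatever the grammar and the sample. The best such function is the reciprocal of a tower of exponentials of height $n-O(1)$. For a fixed number $k$ of nonterminals it is of order $n^{-k}$. The bounds extend to derivations of unbounded length and to grammars of general form. For expectation maximization we obtain guarantees that are uniform over all iterations, and we show which of them survive unary and empty rules.

## 1 Introduction

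A probabilistic context-free grammar is consistent if its random derivations terminate with probability one. This property is governed by the spectral radius $\rho$ of the expectation matrix of the grammar, which is the rate at which the expected number of nonterminals grows with depth. If $\rho<1$, the grammar is consistent and is called subcritical. The margin $1-\rho$ tells us how fast derivations die out, and bounds from below the relative error in the rule probabilities that consistency can tolerate.

Consistency of grammars estimated from parse trees goes back to (Chaudhuri et al., 1983), where it is also shown that estimation preserves the mean lengths of derivations and sentences. Expectation maximization (EM) was treated in (Sánchez and Benedí, 1997) and (Chi and Geman, 1998), for restricted grammars. The restrictions were removed in (Nederhof and Satta, 2006), which is our starting point. That paper proves consistency for supervised estimation, for cross-entropy minimization and for each iteration of EM.

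The stronger property $\rho<1$ is proved in (Chi, 1999) for relative weighted frequencies, and in (Etessami et al., 2013, Proposition 4) for general grammars and training distributions. These statements are qualitative. Existing quantitative results depend on further parameters. The tail bounds in (Brázdil et al., 2015) involve the largest expected derivation length from any nonterminal, and the termination bounds for smoothed estimates in (Bottou and Viegas, 2026) involve the counts in the sample. We know of no earlier bound on the margin that is uniform over samples or over iterations of EM.

This paper gives such bounds. Let $T(0)=1$ and $T(j+1)=4^{T(j)}$, and let $k$ be the number of nonterminals. For all three estimators, with no restriction on the rules, we prove

$$1-\rho\;\ge\;\max\Big\{\frac1{\nu^{k}},\ \frac1{T(\lceil\nu\rceil)}\Big\}.\tag{1}$$

Here $\nu$ is a conditional mean length of the training derivations. It is finite whenever the estimator is defined, and it is at most $n$ if all training derivations have length at most $n$. Both terms are close to optimal: there are tree banks with derivations of length $n$ for which $1-\rho\le(k/n)^k$, and others for which $1-\rho\le1/T(n-18)$.

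For EM on sentences of length at most $L$, and grammars without empty rules, we also show that sentence length has an exponential tail on the scale $L^{2k+1}$, at every iteration and in the limit. This holds even under infinite ambiguity, and the exponent is optimal.

Sections 2 and 3 fix notation and describe the estimators. Section 4 proves two inequalities, from which Section 5 derives the main results. Section 6 gives matching examples, and Section 7 concludes.

## 2 Preliminaries

Our notation largely follows (Nederhof and Satta, 2006). A **context-free grammar** (CFG) $G=(N,\Sigma,S,R)$ has finite sets of nonterminals, terminals and rules, and start symbol $S$. We put $k=|N|$. A rule $A\to\varepsilon$ is **empty**, and a rule $A\to B$ with $B\in N$ is **unary**.

We identify a complete left-most derivation $d$ with its parse tree. Its yield is $y(d)$. Its **length** $|d|$ is the number of rule applications, which equals the number of nonterminal nodes. The numbers of occurrences in $d$ of a rule and of a nonterminal are $f(A\to\alpha,d)$ and $f(A,d)$. Likewise $f(B,\alpha)$ counts the occurrences of $B$ in $\alpha$. We say that $d$ **meets** $U\subseteq N$ if some nonterminal of $U$ occurs in $d$.

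A **probabilistic** CFG (PCFG) adds rule probabilities $p_G$, with $\sum_\alpha p_G(A\to\alpha)=1$ for each $A$. Expanding nonterminals independently, starting from $S$, produces a random tree. The PCFG is **consistent** if this tree is almost surely finite. We write $p_G(d)$ and $p_G(w)$ for the probabilities of a derivation and of a string.

The **expectation matrix** is given by

$$M_{AB}=\sum_\alpha p_G(A\to\alpha)\,f(B,\alpha).$$

Its spectral radius is $\rho$, and $1-\rho$ is the **margin**. Let $\ell_t$ be the probability that the random tree has a nonterminal node at depth $t$, the root having depth $0$. Consistency means $\ell_t\to0$. The expected number of such nodes is $(M^t\mathbf 1)_S$, where $\mathbf 1$ is the all-ones vector, so

$$\ell_t\le (M^t\mathbf 1)_S.\tag{2}$$

In particular, a positive margin implies consistency.

We use the following facts on nonnegative matrices (Horn and Johnson, 2013, Chapter 8). The spectral radius is monotone and continuous in the entries, and has a nonnegative eigenvector. If $Mx\le\gamma x$ for a strictly positive $x$, then $\rho\le\gamma$. If $Mx\ge\gamma x$ for a nonnegative $x\ne0$, then $\rho\ge\gamma$.

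To **mark** a grammar, we replace each rule $\pi$, with left-hand side $A$ and right-hand side nonterminals $B_1,\dots,B_j$, by $A\to a_\pi B_1\cdots B_j$. Here $a_\pi$ is a terminal used by no other rule. Marking preserves $M$ and the lengths and probabilities of derivations. A marked grammar is unambiguous, has no empty or unary rules, and satisfies $|y(d)|=|d|$.

## 3 Estimation of PCFGs

A **training distribution** is a probability distribution $p_D$ over a finite or infinite set of complete derivations, with finite mean length $m=E\,|d|$. Throughout, $E$ and $P$ refer to $p_D$. We discard the rules and nonterminals that occur with probability zero. The **estimated** PCFG is then

$$p_G(A\to\alpha)=\frac{E\,f(A\to\alpha,d)}{c_A},\qquad c_A=E\,f(A,d).\tag{3}$$

Since $m=\sum_Ac_A$, finiteness of $m$ says only that the expectations in (3) are finite.

The three methods of (Nederhof and Satta, 2006) are instances of (3). For general $p_D$ it is the cross-entropy minimization method of (Corazza and Satta, 2006). For the empirical distribution of a tree bank it is supervised maximum likelihood estimation. Finally, let $p_C$ be the empirical distribution of a finite corpus, and let $p_i$ be a PCFG giving positive probability to its sentences. One iteration of EM computes $p_{i+1}$ by applying (3) to

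$$p_D(d)=p_C(y(d))\cdot\frac{p_i(d)}{p_i(y(d))}.\tag{4}$$

Our bounds use two parameters of the training distribution:

$$\nu=\max_{\emptyset\ne U\subseteq N}E\big[\,|d|\ \big|\ d\text{ meets }U\big],\qquad
\lambda=\max_{\emptyset\ne U\subseteq N}E\big[\,|y(d)|\ \big|\ d\text{ meets }U\big].\tag{5}$$

Both are finite. Any bound on the length of training derivations bounds $\nu$, and any bound on the length of training sentences bounds $\lambda$. Some conditioning is necessary, because one long and rare derivation with its own recursive nonterminal can make the margin arbitrarily small while hardly changing $m$.

The next lemma is known from the work cited in Section 1. We include the short proof.

**Lemma 1** *The estimated PCFG has $\rho<1$. The expected number of occurrences of each rule is the same under $p_G$ as under $p_D$.*

*Proof.* By (3), $c_AM_{AB}$ is the expected number, under $p_D$, of nodes labeled $B$ whose parent is labeled $A$. Every node but the root has a parent. Hence the row vector $c$ satisfies $c=u+cM$, where $u$ is the unit row vector of $S$. Iteration gives $\sum_t uM^t\le c$.

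Every $A$ has $(M^i)_{SA}>0$ for some $i$, so all entries of $\sum_tM^t$ are finite. Thus $\rho<1$ and $c=\sum_tuM^t$. This says that $c_A$ is also the expected count of $A$ under $p_G$. Multiplying by $p_G(A\to\alpha)$ gives the claim for rules. ■

For EM we assume that the first iteration is defined. By (4) and Lemma 1, all later iterations are then defined as well. The support of (4) does not change, so the **iterates** $p_1,p_2,\dots$ share one underlying CFG.

## 4 Level sets

This section turns the parameters in (5) into inequalities for the estimated PCFG. In both arguments, $U$ ranges over the level sets of a function on $N$. This device is familiar from Cheeger inequalities for Markov chains (Lawler and Sokal, 1988).

Let $\mu_A$ be the expected length of the string generated from $A$ under $p_G$. It is finite by Lemma 1. For terminals we put $\mu_a=1$.

**Lemma 2** *If $G$ has no empty rules, then $\mu_A\le\lambda^k$ for every $A\in N$.*

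*Proof.* Order the nonterminals as $A_1,\dots,A_k$, so that their values satisfy $\mu_1\ge\dots\ge\mu_k$. Put $\mu_{k+1}=1$. As there are no empty rules, $\mu_k\ge1$ and $\lambda\ge1$.

Fix $j\le k$ and let $U=\{A_1,\dots,A_j\}$. A $U$-node is a node with label in $U$. An *entry* is a $U$-node that is not the child of a $U$-node. An *exit* is a child of a $U$-node, possibly a terminal, that is not itself a $U$-node. Let $I(d)$ and $O(d)$ be the numbers of entries and exits of $d$.

We have $\mu_A=\sum_\alpha p_G(A\to\alpha)\sum_{X}f(X,\alpha)\mu_X$. Multiply by $c_A$ and sum over $A\in U$. By (3), the expected sum of $\mu$ over the $U$-nodes of $d$ equals the expected sum of $\mu$ over their children. The $U$-nodes that are not entries appear in both sums and cancel. Entries have value at least $\mu_j$, and exits have value at most $\mu_{j+1}$. Therefore

$$\mu_j\,E\,I\le\mu_{j+1}\,E\,O.\tag{6}$$

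Let $r_v\ge1$ be the number of children of a nonterminal node $v$. The sum of $r_v-1$ over the $U$-nodes is $O-I$, and its sum over all nonterminal nodes is $|y(d)|-1$. So $O-I\le|y(d)|-1$. Moreover $I\ge1$ if $d$ meets $U$, and $O=I=0$ otherwise. This gives

$$E\,O\le E\,I+(\lambda-1)\,P(d\text{ meets }U)\le\lambda\,E\,I.$$

Since $E\,I>0$, (6) yields $\mu_j\le\lambda\mu_{j+1}$ for each $j$, and the lemma follows. ■

This argument loses a factor at each of the $k$ levels. To remove the dependence on $k$, we use an inequality that holds for each tree separately. We adopt the convention $0^0=1$.

**Lemma 3** *Let $n\ge1$ be an integer and $q=T(n-1)$. Consider a rooted tree with $s$ nodes, each carrying a value $x_v\ge0$. Let $x'_v$ be the value of the parent of $v$, or $0$ if $v$ is the root. Then*

$$\sum_v q\,x_v^{q-1}(x_v-x'_v)\;\ge\;(n+1-s)\,\max_v x_v^q.\tag{7}$$

*Proof.* We first consider increasing sequences $0=a_0<a_1<a_2<\cdots$, and put

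$$\Phi_h=\sum_{i=1}^hq\,a_i^{q-1}(a_i-a_{i-1}).$$

We show by induction that

$$\Phi_h\ge T(n-h)\,a_h^q\qquad(1\le h\le n).\tag{8}$$

For $h=1$ this is an equality. Assume (8) for some $h<n$. Put $\tau=T(n-h-1)$, so that $T(n-h)=4^\tau\le q$, and put $\sigma=q(1-a_h/a_{h+1})$. Then

$$\frac{\Phi_{h+1}}{a_{h+1}^q}\ge4^\tau\Big(1-\frac\sigma q\Big)^q+\sigma.$$

If $\sigma\ge\tau$, the right-hand side is at least $\tau$. Otherwise $\sigma/q<\tau/4^\tau\le1/2$. Since $1-z\ge4^{-z}$ on $[0,1/2]$, the right-hand side is then at least $4^{\tau-\sigma}+\sigma\ge\tau$. This proves (8). From $T(j)\ge j+1$ and $\Phi_h\ge0$ we obtain

$$\Phi_h\ge(n+1-h)\,a_h^q\qquad\text{for all }h\ge1.\tag{9}$$

Now let $X=\max_vx_v^q$. The case $X=0$ is trivial. Otherwise, follow the path from the root to a node of maximum value. Call a node on this path a *record* if its value is positive and exceeds all earlier values on the path. Let $a_1<\dots<a_h$ be the values of the records, so that $a_h^q=X$.

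The $i$-th record $v$ has $x'_v\le a_{i-1}$. By (9), the records together contribute at least $(n+1-h)X$ to the sum in (7). By convexity, each of the other $s-h$ nodes of the tree contributes at least $x_v^q-(x'_v)^q\ge-X$. Adding the contributions gives (7). ■

To apply Lemma 3, we read the training trees from child to parent. Define the **reversed matrix**

$$Q_{BA}=\frac{c_AM_{AB}}{c_B}.\tag{10}$$

It is similar to the transpose of $M$, so its spectral radius is $\rho$. Suppose each node labeled $A$ carries the value $x_A$. Then $(Qx)_B$ is the average value of the parent of a node labeled $B$ in the training data, where a root contributes $0$.

**Lemma 4** *Let $n=\lceil\nu\rceil$ and $q=T(n-1)$. Every nonnegative vector $x$ indexed by $N$ satisfies*

$$\sum_Bc_B\,x_B^{q-1}\big(x_B-(Qx)_B\big)\;\ge\;\frac1{T(n)}\sum_Bc_B\,x_B^q.\tag{11}$$

*Proof.* Let $X(d)$ be the maximum of $x_A^q$ over the nonterminals $A$ occurring in $d$. For $z\ge0$, we have $X(d)>z$ exactly when $d$ meets $\{A\mid x_A^q>z\}$. By (5),

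$$E\big[\,|d|\cdot 1_{X>z}\big]\le n\,P(X>z).$$

Integrating over $z$ gives $E[\,|d|X]\le n\,E\,X$.

Apply Lemma 3 to the tree of nonterminal nodes of $d$, and take expectations. This shows that $q$ times the left-hand side of (11) is at least

$$(n+1)\,E\,X-E[\,|d|X]\;\ge\;\frac1n\,E[\,|d|X]\;\ge\;\frac1n\sum_Bc_Bx_B^q.$$

Finally, $nq\le q^2\le4^q=T(n)$. ■

## 5 Consistency

We can now prove the main result. It covers all three estimators and places no restriction on the rules.

**Theorem 1** *Let $p_G$ be estimated from any training distribution, and let $\delta=\max\{\nu^{-k},\,1/T(\lceil\nu\rceil)\}$. Then*

$$1-\rho\ge\delta\qquad\text{and}\qquad \ell_t\le\frac{2m}{\delta}\Big(1-\frac\delta2\Big)^t\quad\text{for all }t\ge0.\tag{12}$$

*Furthermore, every PCFG $p'$ over $G$ with $p'(\pi)\le(1+\delta)\,p_G(\pi)$ for all rules $\pi$ is consistent.*

*Proof.* Suppose first that $\delta=\nu^{-k}$. Let $s_A$ be the expected length of a derivation from $A$ under $p_G$. Lemma 2, applied to the marked grammar, gives $1\le s_A\le\nu^k$. Hence

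$$Ms=s-\mathbf 1\le(1-\delta)s,$$

and so $\rho\le1-\delta$. Lemma 1 gives $s_S=m$. By (2), $\ell_t\le(M^ts)_S\le m(1-\delta)^t$, which implies (12).

Suppose next that $\delta=1/T(\lceil\nu\rceil)$. In (11), take for $x$ a nonnegative eigenvector of $Q$ with eigenvalue $\rho$. This gives $1-\rho\ge\delta$.

To bound $\ell_t$, put $\gamma=1-\delta/2>\rho$ and take instead $x=\sum_{t\ge0}\gamma^{-t}Q^t\mathbf 1$. Then $x-Qx=(\delta/2)x+\gamma\mathbf 1$, so (11) gives

$$\sum_Bc_Bx_B^q\le\frac2\delta\sum_Bc_Bx_B^{q-1}.$$

By Chebyshev's sum inequality with weights $c_B$,

$$\Big(\sum_Bc_Bx_B\Big)\Big(\sum_Bc_Bx_B^{q-1}\Big)\le m\sum_Bc_Bx_B^q.$$

Hence $\sum_Bc_Bx_B\le2m/\delta$. Using (2), $c_S\ge1$ and (10), we conclude that

$$\ell_t\le\sum_Ac_A(M^t\mathbf 1)_A=\sum_Bc_B(Q^t\mathbf 1)_B\le\gamma^t\sum_Bc_Bx_B\le\frac{2m}\delta\,\gamma^t.$$

In either case, the expectation matrix of $p'$ is entrywise at most $(1+\delta)M$. Its spectral radius is therefore at most $1-\delta^2<1$. ■

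In particular, all tree banks with derivations of length at most $n$ give grammars with margin at least $1/T(n)$. The number of trees, the number of nonterminals and the smallest rule probability play no role.

Lemma 2 also controls the lengths of the generated strings. Let $r$ be the maximum length of a right-hand side.

**Theorem 2** *If $G$ has no empty rules, the estimated PCFG satisfies*

$$\sum_{|w|\ge t}p_G(w)\le2\exp\Big(-\frac t{16\,r\lambda^{2k}}\Big).\tag{13}$$

*For every $G$, it satisfies*

$$\sum_{|d|\ge t}p_G(d)\le2\exp\Big(-\frac t{16\,(r+1)\nu^{2k}}\Big).\tag{14}$$

*Proof.* Appendix A shows that if there are no empty rules and $\mu_A\le H$ for all $A$, then the left-hand side of (13) is at most $2\exp(-t/(16rH^2))$. By Lemma 2 we may take $H=\lambda^k$. Applying (13) to the marked grammar gives (14). ■

For EM, the parameter $\nu$ may change from one iteration to the next. The following bounds depend neither on the iteration nor on the initial probabilities.

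**Theorem 3** *Let EM be run on a corpus whose sentences have length at most $L$.*

*(a) If $G$ has no empty and no unary rules, then every iterate, and every limit point of the rule probabilities, has margin at least $\max\{(2L-1)^{-k},\,1/T(2L-1)\}$.*

*(b) If $G$ has no empty rules, then every iterate satisfies*

$$\sum_{|w|\ge t}p_i(w)\le2\exp\Big(-\frac t{16\,L^{2k+1}}\Big).$$

*(c) For every $G$, every iterate satisfies $\sum_{|w|\ge t}p_i(w)\le L/t$ for $t>0$.*

*Every pointwise limit of a subsequence of the string distributions is a probability distribution. It obeys the bound in (c), and also the bound in (b) if $G$ has no empty rules.*

*Proof.* In case (a), a derivation of a training sentence applies at most $L-1$ rules with two or more right-hand side symbols, and at most $L$ rules of the form $A\to a$. Thus $\nu\le2L-1$. The claim follows from Theorem 1 and continuity of the spectral radius.

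In case (b), $\lambda\le L$. Every rule that is not discarded occurs in a derivation of a training sentence, so $r\le L$. The claim follows from (13).

Part (c) is Markov's inequality, since by Lemma 1 the mean sentence length under $p_i$ is the corpus mean.

Each tail bound is a lower bound on the mass of the finite set $\{w\mid |w|<t\}$, and so passes to pointwise limits. Letting $t\to\infty$ shows that the limit has total mass one. ■

Part (c) is an immediate consequence of known results. We state it because, as shown below, its rate cannot be improved.

## 6 Optimality

We describe tree banks by their nonterminal nodes only, and read each tree as a derivation in a marked grammar. Marked grammars are unambiguous, so EM on the yields produces the same estimate as the tree bank does. Each construction in the next theorem therefore applies to all three methods, with $\nu=\lambda=L=n$.

**Theorem 4** *(a) For every $n\ge18$ there is a finite tree bank, all of whose derivations have length $n$, for which $1-\rho\le1/T(n-18)$.*

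*(b) Let $k\ge1$ and $n=kb$ for an integer $b\ge3$. There is a tree bank with $k$ nonterminals and a single derivation, of length $n$, for which $1-\rho\le(k/n)^k$. Moreover, a bound $\sum_{|w|\ge t}p_G(w)=O(\exp(-\gamma t))$ can hold for the estimated PCFG only if $\gamma\le4k^{2k}/n^{2k+1}$.*

*Proof.* (a) Let $h=n-17$, $g_0=0$ and $g_{l+1}=4^{g_l}$. Put $K=g_h=T(n-18)$. The nonterminals are the integers $0,\dots,K$, and the start symbol is $0$. Write $z_+=\max\{z,0\}$.

For $1\le j\le K$, tree $j$ has a path whose labels, from the root down, are

$$(j-g_h)_+,\ (j-g_{h-1})_+,\ \dots,\ (j-g_1)_+,\ j.$$

The first label is $0$. The last node has 16 children, all of them leaves labeled $j-1$. The tree thus has $h+17=n$ nodes. The tree bank contains $8^{K-j}$ copies of it.

Let $x_i=i$. We claim that $Qx\ge(1-1/K)x$, which proves (a). At $i=0$ the claim is trivial. Label $K$ occurs only at the end of the path in tree $K$, where its parent is $K-1$. So $(Qx)_K=K-1$, as required.

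Let $0<i<K$. Label $i$ occurs 16 times as a leaf of tree $i+1$, with parent $i+1$. Its remaining occurrences are on paths: one in tree $i+g_l$ for each $l<h$ with $i+g_l\le K$. The parent of that occurrence has label at least $i-g_{l+1}$. Summed over all occurrences of $i$ in the tree bank, the difference between the parent's label and $i$ is therefore at least

$$16\cdot8^{K-i-1}-\sum_{l<h}8^{K-i-g_l}\,4^{g_l}=8^{K-i}\Big(2-\sum_{l<h}2^{-g_l}\Big)\ge0.$$

The last step uses that the $g_l$ are distinct nonnegative integers. Hence $(Qx)_i\ge i$.

(b) The tree has a path $A_1,\dots,A_k$, with $S=A_1$. The children of its last node are leaves, $b-1$ with each of the $k$ labels. Each label occurs $b$ times, so its leaf rule has probability $1-1/b$ and its other rule has probability $1/b$.

For $x_j=b^j$ we have $(Mx)_j=x_j$ when $j<k$, and

$$(Mx)_k=\frac{b-1}b\sum_{j=1}^kb^j=b^k-1.$$

Thus $Mx\ge(1-b^{-k})x$, and $1-\rho\le b^{-k}=(k/n)^k$.

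For $\theta>0$, let $F_j$ be the expectation of $(1+\theta)^{|w|}$ for a string generated from $A_j$. Suppose $F_1$ is finite. Then all $F_j$ are finite. With $F_{k+1}=\prod_{j\le k}F_j^{\,b-1}$, they satisfy

$$F_j=(1+\theta)\Big(1+\frac{F_{j+1}-1}b\Big)\qquad(1\le j\le k).$$

Writing $z=F_{k+1}-1$, we get $F_j-1\ge\theta+z\,b^{j-k-1}$. Expanding the product that defines $F_{k+1}$ gives

$$z\ge(b-1)\sum_{j=1}^k(F_j-1)+\binom{b-1}2(F_k-1)^2\ge\frac{2n}3\,\theta+(1-b^{-k})z+\frac{z^2}9.$$

Hence $2n\theta/3\le b^{-k}z-z^2/9\le9b^{-2k}/4$. It follows that $F_1$ is infinite at $\theta_0=4k^{2k}/n^{2k+1}$. A tail bound with $\gamma>\theta_0$ would make it finite, since $1+\theta_0<\exp(\gamma)$. ■

By Theorems 1 and 4, the supremum of $1/(1-\rho)$ over all training distributions with derivations of length at most $n$ satisfies

$$T(n-18)\;\le\;\sup\frac1{1-\rho}\;\le\;T(n)\qquad(n\ge18).\tag{15}$$

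Theorem 4 also shows that the exponent $k$ in Theorem 1 and the exponent $2k+1$ in Theorem 3(b) cannot be lowered. We close this section by showing that the restrictions on rules in Theorem 3 are needed.

With unary rules, part (a) fails, and EM can even converge to an inconsistent PCFG. Take the corpus $\{0a,0b,1a,1b\}$ and the rules

$$S\to0A\mid1B,\qquad A\to B\mid a,\qquad B\to A\mid b.$$

Let both unary rules have probability $\beta\in(0,1)$. By symmetry, their probabilities remain equal at every iteration. Given $0a$ or $1b$, the expected number of unary steps is $2\beta^2/(1-\beta^2)$. Given $0b$ or $1a$, it is larger by one. Each derivation ends with exactly one application of $A\to a$ or $B\to b$. The odds $u=\beta/(1-\beta)$ are therefore updated to

$$\frac12+\frac{2u^2}{1+2u}=u+\frac1{2+4u}.$$

Thus $u\to\infty$ and $\beta\to1$. Every iterate is consistent, but the limit of the rule probabilities gives probability zero to every string. Theorem 3(b) still applies to the string distributions.

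With empty rules, part (b) fails. Take the rules

$$S\to B\mid bA,\qquad A\to BA\mid\varepsilon,\qquad B\to a\mid\varepsilon.$$

For an integer $t\ge1$, let the corpus contain $2t$ copies of $a$ and one copy of $b$, so that $L=1$. Choose positive initial probabilities with $p_0(A\to BA)\,p_0(B\to\varepsilon)=2t/(2t+1)$. Given $b$, the number of applications of $A\to BA$ is geometric with mean $2t$. One iteration therefore gives

$$p_1(S\to bA)=p_1(A\to\varepsilon)=\frac1{2t+1},\qquad p_1(B\to a)=\frac12.$$

Under $p_1$, nonterminal $A$ produces another $a$ before stopping with probability $t/(t+1)$. Hence

$$\sum_{|w|\ge t}p_1(w)\ge\frac1{2t+1}\Big(\frac t{t+1}\Big)^t\ge\frac1{9t}.$$

So no bound that is uniform over corpora and initial probabilities can decay faster than $1/t$, even for this fixed grammar and $L=1$.

## 7 Conclusions

We have strengthened the consistency and subcriticality theorems for estimated PCFGs to explicit bounds on the margin, under the same general conditions. Bounded training derivations force a positive margin that is independent of the grammar and the sample, and its worst case is of tower type. For a fixed number of nonterminals the worst case is polynomial, and we have found its exact degree.

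These are worst-case results, and grammars estimated from natural data may have much larger margins. We have not determined the additive constant in the height of the tower in (15), nor the optimal bound when $k$ and $n$ grow together.

## A Exponential tails

We prove the claim used for Theorem 2. A bound of the same form for derivation length, with at most two nonterminals per right-hand side, appears in (Brázdil et al., 2015, Theorem 7). We need a version for string length, in which unary rules have no cost.

Consider an estimated PCFG with no empty rules and with $\mu_A\le H$ for all $A$. Put $\theta=1/(8rH^2)$, and let $u_X=2\mu_X-1\ge1$ for each symbol $X$. For a right-hand side $X_1\cdots X_j$, let $\sigma=\sum_iu_{X_i}\le2jH$. We claim that

$$\prod_{i=1}^j(1+\theta u_{X_i})\le1+\theta(\sigma+j-1)=1+\theta\Big(2\sum_{i=1}^j\mu_{X_i}-1\Big).\tag{16}$$

For $j=1$ this is an equality. For $2\le j\le r$ we have $\theta\sigma\le1$, so the product is at most $\exp(\theta\sigma)\le1+\theta\sigma+\theta^2\sigma^2$. Also $\theta\sigma^2\le j^2/(2r)\le j-1$. This proves (16).

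Averaging (16) over the rules of $A$ gives

$$\sum_{A\to X_1\cdots X_j}p_G(A\to X_1\cdots X_j)\prod_{i=1}^j(1+\theta u_{X_i})\le1+\theta u_A.\tag{17}$$

Let $F_A^{(h)}$ be the sum of $p_G(d)(1+\theta)^{|y(d)|}$ over the parse trees with root $A$ and height at most $h$. Then $F^{(0)}_A=0$, and a terminal $a$ contributes the factor $1+\theta=1+\theta u_a$. Induction on $h$ with (17) gives $F_A^{(h)}\le1+\theta u_A$. Letting $h\to\infty$, we obtain

$$\sum_wp_G(w)(1+\theta)^{|w|}\le1+\theta u_S\le2.$$

Markov's inequality and $\ln(1+\theta)\ge\theta/2$ now give $\sum_{|w|\ge t}p_G(w)\le2\exp(-t/(16rH^2))$.
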